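# Stability of augmented Rescorla–Wagner models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Augmented Rescorla–Wagner models explain retrospective revaluation by changing the strengths of absent cues. Danks (2003) asked how these models behave when cases are presented in chunks, and whether they give the right answer on more data than the standard model. This paper considers binary cues with a constant context and one learning rate. The saliences of absent cues may depend arbitrarily on the current pattern, but not on past trials. An explicit one-parameter family of these models stays bounded under every order of presentation, and converges in expectation whenever the design has a perfect equilibrium. The main theorem is a converse. If the number $n$ of cues is large and the saliences of present cues are bounded away from zero, then every model that stays bounded lies within $n^{-(1/2+o(1))n}$ of this family. The exponent is sharp. In particular, with equal cue saliences, the Van Hamme–Wasserman model tolerates absent-cue saliences of order $n^{-1/2}$ under random presentation, but only $n^{-(1/2+o(1))n}$ under chunking. Beyond that level it diverges exponentially on some noise-free data that the standard model fits exactly in the limit.

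*Keywords:* Rescorla–Wagner model; Retrospective revaluation; Trial order; Stability

## 1. Introduction

In the model of Rescorla and Wagner (1972) (henceforth, the R–W model), a cue gains or loses associative strength only on trials in which it appears. People, however, revise their judgments about cues that are not shown, as in backward blocking (Shanks, 1985). Van Hamme and Wasserman (1994) and Tassoni (1995) therefore augmented the model, so that an absent cue moves in the direction opposite to the prediction error.

Danks (2003) derived equilibrium equations for both the standard and the augmented models, assuming that cases arrive in random order. He left open what happens when cases are *chunked* into runs of the same pattern, and whether the augmented models really are right on a wider range of data. These questions matter because the augmented models were introduced to explain chunked experiments. The equilibrium equations cannot answer them, since those equations do not say whether a learner moves towards an equilibrium or away from it.

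Three strands of earlier work bear on the problem. The first concerns orthogonal projections, of which a standard R–W update is a relaxed version. Iterated projections onto finitely many hyperplanes stay bounded in any order (Aharoni, Duchet, & Wajnryb, 1984; Bárány, Goodman, & Pollack, 1991; Meshulam, 1996). They converge if the hyperplanes have a common point (Amemiya & Andô, 1965). Güntürk and Thao (2019) and Reem and Censor (2026) give refinements, and Aguirre (2026) studies periodic training schedules directly. The updates of an augmented model, however, are oblique.

A second strand treats oblique projections. Lorenz, Rose, and Schöpfer (2018) give sufficient conditions for convergence in random order, and Oppenheim (2016) gives sufficient conditions in terms of angles. Kakutani's (1939) characterization of Euclidean norms suggests that stability might force orthogonality in some inner product. That argument needs a continuum of hyperplanes, and binary cues supply only finitely many. In fact, the exact analogue is false for binary cues (Section 7).

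The third strand explains revaluation by other means, such as Kalman filtering (Dayan & Kakade, 2001) or overlapping stimulus representations (Ghirlanda, 2005). It does not say which of the augmented models are viable.

In this paper, I classify the stable augmented models, for large numbers of cues whose saliences are bounded away from zero. Up to an error of $n^{-(1/2+o(1))n}$, the salience of the absence of cue $C_i$ must be

$$\alpha_i\cdot\frac{\text{total salience of the cues shown}}{\Lambda-\text{total salience of the cues shown}},$$

where $\alpha_i$ is the salience of its presence and $\Lambda$ is a constant. Thus $n2^{n-1}$ free parameters reduce to one. The Van Hamme–Wasserman model does not have this form, and I determine asymptotically where it breaks down. Under the same assumption on saliences, the only model that is stable for an unlimited supply of cues is the original one.

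## 2. The augmented Rescorla–Wagner models

There are cues $C_0,\dots,C_n$, where the context $C_0$ is always present. A *pattern* is a vector $x\in\{0,1\}^{n+1}$ with $x_0=1$. I write $e_0,\dots,e_n$ for the unit vectors, and $\mathbf 1$ for the pattern containing every cue. Cue $C_i$ has salience $\alpha_i\in(0,1]$. Set

$$A(x)=\sum_i\alpha_ix_i,\qquad A=A(\mathbf 1).$$

An *augmented model* assigns a salience $\gamma_i(x)\ge0$ to each cue $C_i$ that is absent from a pattern $x$. After a trial with pattern $x$ and outcome $y\in\{0,1\}$, the strength vector $V$ changes by

$$\Delta V=\beta\,g(x)\,(y-x\cdot V),\qquad g_i(x)=\begin{cases}\alpha_i&\text{if }x_i=1,\\-\gamma_i(x)&\text{if }x_i=0.\end{cases}\tag{1}$$

Strengths start at zero. I assume $0<\beta\le1/A$. Since $x\cdot g(x)=A(x)$, this says that no trial overcorrects its own error.

The standard model has $\gamma_i(x)=0$. The Van Hamme–Wasserman model has $\gamma_i(x)=\gamma_i$, regardless of the pattern. In Tassoni's model, as formulated by Danks (2003, Eqs. (32)–(34)), an absence is noticed with a probability $q_{i,x}$. Its expected strengths obey (1) with $\gamma_i(x)=\gamma_iq_{i,x}$. As in those equations, I use one learning rate for both outcomes.

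A *design* specifies pattern frequencies $P(x)$ and outcome probabilities $P(O|x)$. Following Danks, $V$ is an *equilibrium* if

$$\sum_xP(x)\,g(x)\,\bigl(P(O|x)-x\cdot V\bigr)=0.\tag{2}$$

It is a *perfect equilibrium* if $x\cdot V=P(O|x)$ for every pattern shown. A perfect equilibrium reproduces every conditional contrast in the design, so these are the designs with an uncontroversial right answer.

A *schedule* is an infinite sequence of the design's patterns, fixed in advance, in which each occurs infinitely often. Outcomes are drawn independently. The expected strengths then obey (1) with $P(O|x)$ in place of $y$. A *chunk* is a run of trials with the same pattern.

I call a model *stable* if the following hold for every permitted $\beta$:

1. The strengths produced by all finite sequences of trials form a bounded set.
2. If a design has a perfect equilibrium, then under every schedule the expected strengths converge to a perfect equilibrium.

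We cannot ask for convergence in the remaining designs. If the expected strengths converge under a schedule, then their increments tend to zero, and so the limit is perfect.

## 3. The stable models

This section states the classification and illustrates it. The derivations follow in Sections 4–6.

For $\Lambda\in(A,\infty]$, define the *balanced model* by

$$\gamma_i^\Lambda(x)=\alpha_i\,\frac{A(x)}{\Lambda-A(x)}.\tag{3}$$

The case $\Lambda=\infty$ is the standard model.

**Theorem 1.** *Every balanced model is stable. In a design with a perfect equilibrium, its limit does not depend on the schedule. In any design, its equilibria are those of the standard model with pattern frequencies proportional to $P(x)/(1-A(x)/\Lambda)$.*

The main result is that there are essentially no other stable models.

**Theorem 2.** *Fix $a\in(0,1]$. There are numbers $\delta_n=n^{-(1/2+o(1))n}$ such that, for all sufficiently large $n$, every augmented model with $\alpha_0,\dots,\alpha_n\in[a,1]$ satisfies at least one of the following.*

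(i) *Some design with four patterns has no equilibrium. Under random presentation of that design, the expected strengths are unbounded.*

(ii) *For every permitted $\beta$, there are a finite list of chunks and a cue $C_i$ (possibly the context) with this property: if the list is repeated, and the outcome occurs exactly when $C_i$ is present, then the strengths grow exponentially.*

(iii) *There is a $\Lambda\in(A,\infty]$ such that $|\gamma_i(x)-\gamma_i^\Lambda(x)|\le\delta_n$ for every pattern $x$ and every absent cue $C_i$.*

*In particular, every stable model satisfies* (iii).

Section 7 shows that the constant $1/2$ in the exponent cannot be increased. For an unlimited supply of cues, the classification becomes exact.

**Corollary.** *Suppose that there are infinitely many cues, with saliences in $[a,1]$, and that $\gamma_i(x)$ is specified for every finite pattern. If the restriction to $C_0,\dots,C_n$ is stable for every $n$, then the model is the standard R–W model.*

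**Proof.** Fix $x$ and $i$. Since $\Lambda>a(n+1)$ in (iii), for large $n$ we have $\gamma_i(x)\le\delta_n+A(x)/(a(n+1)-A(x))$. This bound tends to zero. □

Balanced models with finite $\Lambda$ do produce revaluation. Suppose that $C_0C_1C_2$ is reinforced to asymptote, and then $C_0C_1$ is. The error at the start of the second chunk equals $V_2$, and so that chunk removes the fraction $\alpha_2/(\Lambda-\alpha_0-\alpha_1)$ of $V_2$. This is backward blocking.

Although Theorem 2 is asymptotic, the failure in (ii) can occur in a very small experiment. Take the Van Hamme–Wasserman model with $\alpha_0=0.1$, $\alpha_1=\alpha_2=0.5$, and $\gamma_1=\gamma_2=0.4$. Let $C_1$ be the sole cause, so that the right answer is $V=(0,1,0)$. Repeat these four chunks:

- $C_0C_1$, outcome present;
- $C_0C_2$, outcome absent;
- $C_0C_1$, outcome present;
- $C_0$ alone, outcome absent.

In the limit of long chunks, each repetition ends with $V_0=0$ and has the effect

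$$\begin{pmatrix}V_1-1\\V_2\end{pmatrix}\longmapsto-\frac18\begin{pmatrix}7&6\\6&4\end{pmatrix}\begin{pmatrix}V_1-1\\V_2\end{pmatrix}.$$

One eigenvalue is $-(11+\sqrt{153})/16\approx-1.46$. The strength of the true cause runs through $1.88,\,-0.33,\,2.94,\,-1.83,\dots$ and diverges. By continuity, it also diverges for sufficiently long finite chunks.

Chunking is responsible for this failure. Let $r$ list the expected prediction errors on $C_0$, $C_0C_1$, and $C_0C_2$, and let $\mathbf P$ be the diagonal matrix of their frequencies. Under random presentation,

$$\Delta r=-\beta\,\mathbf N\mathbf Pr,\qquad \mathbf N=\begin{pmatrix}0.1&0.1&0.1\\-0.3&0.6&-0.3\\-0.3&-0.3&0.6\end{pmatrix}.$$

With $\mathbf D=\operatorname{diag}(3,1,1)$, the symmetric part of $\mathbf{DN}$ is positive definite. Hence $r^T\mathbf{PD}r$ decreases geometrically for small $\beta$, whatever the positive frequencies.

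## 4. Derivation of a stability criterion

The following lemma allows a small departure from orthogonality. With no departure, its conclusions are the classical ones cited in Section 1. The size of the permitted departure will be needed in Section 7.

**Lemma 1.** *Suppose that $g(x)=c(x)Kx$, where $c(x)>0$ and $K$ is a fixed matrix. Let $S$ and $\Omega$ be the symmetric and antisymmetric parts of $K$, and suppose that the eigenvalues of $S$ are at least $\sigma>0$. Put*

$$\langle u,w\rangle=u^TSw,\quad |w|=\langle w,w\rangle^{1/2},\quad \mu=\max_x|x|,\quad \varepsilon=\frac12\Bigl(\frac{\sqrt\sigma}{4\mu}\Bigr)^{n+1}.$$

*If $|u^T\Omega w|\le\frac\varepsilon2|u||w|$ for all $u,w$, then the model is stable. In a design with a perfect equilibrium, the limit is the unique perfect equilibrium in $KU_0$, where $U_0$ is the span of the patterns shown.*

**Proof.** Distances and volumes refer to $\langle\cdot,\cdot\rangle$. Let $U$ range over the finitely many subspaces spanned by patterns, including $\{0\}$. Let $\operatorname{vol}(U)$ be the least volume of a parallelepiped formed by a basis of $U$ consisting of patterns, with $\operatorname{vol}(\{0\})=1$. Patterns have integer entries, so

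$$\sigma^{(\dim U)/2}\le\operatorname{vol}(U)\le\mu^{\dim U}.$$

Define

$$r_U=\frac{\varepsilon(4\mu)^{\dim U}}{\operatorname{vol}(U)}\in[\varepsilon,\tfrac12],\qquad f_U(w)=\frac{\operatorname{dist}(w,U)}{\sqrt{1-r_U^2}},\qquad N(w)=\max_Uf_U(w).$$

Then $N$ is a norm. I claim that there is an $\eta>0$ such that

$$f_U(v)\le(1-\eta)N(v)\quad\text{whenever } x\notin U\text{ and }|\langle x,v\rangle|\le\varepsilon|x||v|.\tag{4}$$

By compactness, it suffices to exclude $f_U(v)=N(v)$ when $|v|=1$. Suppose that equality holds. Let $U'$ be the span of $U$ and $x$. Let $s$ and $s'$ be the lengths of the projections of $v$ on $U$ and $U'$, and write $r=r_U$ and $r'=r_{U'}$. Since $f_U(v)\ge f_{\{0\}}(v)>1$, we have $s<r$.

Let $x'$ be the component of $x$ orthogonal to $U$, and put $\rho=\mu/|x'|\ge1$. Then $|\langle x',v\rangle|\le\mu(\varepsilon+s)\le2\mu r$, and so

$$s'^2=s^2+\langle x',v\rangle^2/|x'|^2\le5\rho^2r^2.$$

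On the other hand, $\operatorname{vol}(U')\le\operatorname{vol}(U)|x'|$ gives $r'\ge4\rho r$. Hence $r'^2>s'^2+r^2$, and

$$f_{U'}(v)^2=\frac{1-s'^2}{1-r'^2}>\frac1{1-r^2}\ge f_U(v)^2.$$

This contradiction proves (4).

Now put $w=K^{-1}V$. A trial replaces $w$ by $(1-\tau)w+\tau v$, where

$$\tau=\beta A(x)\in[\beta\alpha_0,1],\qquad v=w+x\,(y-x^TKw)/|x|^2.$$

Note that $\langle x,v\rangle=y-x^T\Omega v$. If $v\ne0$ satisfies the inequality assumed in (4), then $N(v)$ is attained at a subspace containing $x$. For that subspace $f_U(v)=f_U(w)$, and therefore $N(v)\le N(w)$. If the inequality fails, then $|v|\le2/(\varepsilon\sqrt\sigma)$. Since $N$ is convex, the strengths remain in a fixed bounded set.

Finally, suppose that the design has a perfect equilibrium $V^*$. The form $u^TKw$ is nondegenerate on $U_0$. So there is a unique $w^*\in U_0$ with $x^TKw^*=x\cdot V^*$ for all $x\in U_0$. The expected value of $w-w^*$ lies in $U_0$ and evolves as above with $y=0$. Its norm $N$ therefore never increases.

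A trial with $x\in U$ leaves $f_U$ unchanged. By (4), a trial with $x\notin U$ leaves $f_U$ at most $1-\beta\alpha_0\eta$ times the previous value of $N$. If $U\supseteq U_0$, then $f_U=0$ throughout. Hence $N$ shrinks by this factor over every stretch of trials containing all of the design's patterns, and so it tends to zero. □

**Proof of Theorem 1.** Let $\alpha$ be the vector of saliences. Eq. (3) says exactly that $g(x)=c(x)Kx$, with

$$K=\operatorname{diag}(\alpha)-\alpha\alpha^T/\Lambda,\qquad c(x)=\frac1{1-A(x)/\Lambda}.\tag{5}$$

This $K$ is symmetric, and Cauchy–Schwarz gives $w^TKw\ge(1-A/\Lambda)\sum_i\alpha_iw_i^2$. So Lemma 1 applies. Multiplying (2) by $K^{-1}$ gives the claim about equilibria. □

The matrix in (5) has a familiar meaning. It is the posterior covariance of a Kalman filter with prior covariance $\operatorname{diag}(\alpha)$, after one observation of the full compound $\mathbf 1$ with noise variance $\Lambda-A$. Stability thus leads to a fixed version of the negative covariance that Dayan and Kakade (2001) obtained on statistical grounds.

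## 5. Models that always have an equilibrium

The first step towards Theorem 2 uses only the existence of equilibria.

**Lemma 2.** *Let $n\ge3$, and suppose that* (i) *fails. Then there are numbers $\kappa_1,\dots,\kappa_n$, with $\kappa_i\ge\alpha_i$, and a linear function $\ell(x)=x_0+\sum_{j\ge1}\ell_jx_j$, such that for every pattern $x\ne\mathbf1$,*

$$\ell(x)>0\quad\text{and}\quad\alpha_i+\gamma_i(x)=\kappa_i/\ell(x)\ \text{ for every absent }C_i.\tag{6}$$

**Proof.** Take four distinct, linearly dependent patterns, and let $H=\sum g(x)x^T$, summed over them. Then $H$ has rank at most three. Suppose that the four vectors $g(x)$ are independent. One of them, say $g(x^*)$, then lies outside the range of $H$.

Show the four patterns equally often, with the outcome occurring only on $x^*$. Eq. (2) becomes $HV=g(x^*)$, which has no solution. Moreover, there is a $\zeta$ with $\zeta^TH=0$ and $\zeta\cdot g(x^*)\ne0$. The expectation of $\zeta\cdot V$ changes by the same nonzero amount on every trial, so (i) holds. We conclude that any four dependent patterns have dependent vectors $g(x)$.

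For $D\subseteq F=\{1,\dots,n\}$, let $x_D$ be the pattern whose set of absent cues is $D$. Put $b(D)=\alpha-g(x_D)$. This vector is positive on $D$ and zero elsewhere. Since $g_0$ is constant, a linear dependence among the $g(x_D)$ has coefficients summing to zero, and is also a dependence among the $b(D)$.

Let $D$ be nonempty and proper. The patterns indexed by $\emptyset$, $D$, $F\setminus D$, and $F$ are dependent, and $b(\emptyset)=0$. Hence $\kappa=b(F)$ is a combination of $b(D)$ and $b(F\setminus D)$. These have disjoint supports. So $b(D)=\kappa|_D/\ell_D$ for some $\ell_D>0$, where $\kappa|_D$ agrees with $\kappa$ on $D$ and is zero elsewhere. The same formula holds for $D=F$, with $\ell_F=1$.

Next take a nonempty $D$ and distinct $i,j\notin D$. The patterns indexed by $D$, $D\cup\{i\}$, $D\cup\{j\}$, and $D\cup\{i,j\}$ are dependent. Up to scale, the only dependence among the corresponding restrictions of $\kappa$ has coefficients $(1,-1,-1,1)$. The coefficients on the vectors $b$ must sum to zero, so

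$$\ell_D-\ell_{D\cup\{i\}}=\ell_{D\cup\{j\}}-\ell_{D\cup\{i,j\}}.$$

Enlarging $D$ one element at a time, we see that this difference has the same value $\ell_i$ for every nonempty $D$ not containing $i$. Therefore $\ell_D=1+\sum_{i\in F\setminus D}\ell_i=\ell(x_D)$. □

Eq. (6) says that $g(x)=Kx/\ell(x)$ for $x\ne\mathbf1$, where

$$(Kw)_0=\alpha_0\ell(w),\qquad(Kw)_i=\alpha_i\ell(w)+\kappa_i(w_i-w_0)\quad(i\ge1).\tag{7}$$

Row and column operations give $\det K=\alpha_0\,\ell(\mathbf1)\prod_i\kappa_i$.

## 6. Derivation of the classification

As a chunk of pattern $x$ grows longer, the linear part of its effect tends to

$$T_x=\lim_{k\to\infty}\bigl(I-\beta g(x)x^T\bigr)^k=I-g(x)x^T/A(x).$$

Call a model *tame* if every finite product of the $T_x$ has spectral radius at most 1.

**Lemma 3.** *A model that is not tame satisfies* (ii). *For a tame model, let $\mathcal T$ be the closed convex hull of $I$ and all products of the $T_x$. Then $\mathcal T$ is closed under multiplication, and each of its members has spectral radius at most 1.*

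**Proof.** Suppose that some product has spectral radius greater than 1. So does the matrix $M$ obtained by replacing each factor with a sufficiently long finite chunk. Take a left eigenvector of $M$ whose eigenvalue has modulus greater than 1, and an index $i$ at which that vector is nonzero. If $y=x_i$ on every trial, each repetition multiplies $V-e_i$ by $M$. This difference starts at $-e_i$, so it grows exponentially.

For a tame model, every product has trace of modulus at most $n+1$, and hence so does every member of $\mathcal T$. Closure under multiplication follows from bilinearity and continuity. A matrix whose powers have bounded traces has spectral radius at most 1. □

From now on, assume that both (i) and (ii) fail. Constants in $O(\cdot)$ depend only on $a$.

Suppose that $C_i$ is absent from $x$. By following the predictions for $x$ and $x+e_i$, we find that $T_xT_{x+e_i}$ has the eigenvalue $(A(x)-\gamma_i(x))/(A(x)+\alpha_i)$. Tameness gives $\alpha_i+\gamma_i(x)\le2(A(x)+\alpha_i)$. Combining this with (6), first for $x=e_0$ and then in general, we get

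$$a\le\kappa_i\le4,\qquad \frac a{2n+2}\le\ell(x)\le\frac4a\quad(x\ne\mathbf1).\tag{8}$$

We also have

$$\ell(\mathbf1)\ge0.\tag{9}$$

To see this, average $T_x$ over the patterns $e_0,e_0+e_1,\dots,e_0+e_n$. The result is $I-K\Sigma$, with $\Sigma$ positive definite. If $\ell(\mathbf1)<0$, then $\det(K\Sigma)<0$, and so $K\Sigma$ has a negative eigenvalue. This contradicts Lemma 3.

The central step is the following lemma, whose proof is in the appendix.

**Lemma 4.** *If* (i) *and* (ii) *fail and $n$ is large, then $|K_{ij}-K_{ji}|\le\delta$ for all $i,j$, where $\delta=n^{-(1/2+o(1))n}$ depends only on $n$ and $a$.*

The idea is that training can lead the error vector around a closed loop in many small steps. The shrinkage due to error correction vanishes as the steps become small. Any asymmetry of $K$ contributes a gain proportional to the area of the loop, provided that we travel in the right direction. The difficulty is to make the steps as small as $n^{-(1/2+o(1))n}$ using only $n$ binary cues.

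**Proof of Theorem 2.** Put $\theta=-\ell_1/\alpha_1$. By (7) and Lemma 4, for $i,j\ge1$ we have $\alpha_i\ell_j-\alpha_j\ell_i=O(\delta)$ and $\alpha_i-\kappa_i-\alpha_0\ell_i=O(\delta)$. Therefore

$$\kappa_i=\alpha_i(1+\theta\alpha_0)+O(\delta),\qquad \ell(x)=1-\theta\,(A(x)-\alpha_0)+O(n\delta).\tag{10}$$

Since $\kappa_1\ge\alpha_1$, we have $\theta\ge-O(\delta)$. By (9), $\theta\le1/(A-\alpha_0)+O(\delta)$. We may thus change $\theta$ by $O(\delta)$, preserving (10), so that $0\le\theta<1/(A-\alpha_0)$.

Set $\Lambda=\alpha_0+1/\theta\in(A,\infty]$. Substituting (10) in (6), and using (8) to bound the denominator, gives $\gamma_i(x)=\gamma_i^\Lambda(x)+O(n^3\delta)$. This is (iii). □

## 7. The Van Hamme–Wasserman model

We can now compare random and chunked presentation for the best-known augmented model.

**Theorem 3.** *Suppose that $\gamma_i(x)=\gamma_i$ and that all $\alpha_i\in[a,1]$. Let $\gamma=\max_i\gamma_i$.*

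(a) *In every design, the equilibria are exactly those of the standard model.*

(b) *There are $\gamma_n^-$ and $\gamma_n^+$, depending only on $n$ and $a$ and both of the form $n^{-(1/2+o(1))n}$, such that for large $n$ the model is stable if $\gamma\le\gamma_n^-$, and diverges as in* (ii) *if $\gamma>\gamma_n^+$.*

(c) *Suppose that all $\alpha_i$ equal $\alpha_0$, all $\gamma_i$ equal $\gamma$, and presentation is random. If $\gamma\le2\alpha_0/\sqrt n$, then in each design the expected strengths converge to an equilibrium for sufficiently small $\beta$. If $\gamma\ge c\,\alpha_0/\sqrt n$ for a fixed $c>2$, and $n$ is large, then in some design they diverge for every $\beta$.*

**Proof.** (a) We have $g(x)=Kx$, where $(Kw)_0=\alpha_0w_0$ and $(Kw)_i=(\alpha_i+\gamma_i)w_i-\gamma_iw_0$. This matrix is invertible, so it cancels from (2). The remaining equations are the normal equations of least squares. They always have a solution, so (i) fails.

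(b) The operator norm of $K-\operatorname{diag}(\alpha)$ is at most $\gamma(1+\sqrt n)$. Lemma 1 therefore applies, with $\sigma=a/2$ and $\mu^2=A\le n+1$, whenever

$$\gamma\le\gamma_n^-=\frac a{8(1+\sqrt n)}\Bigl(\frac a{32(n+1)}\Bigr)^{(n+1)/2}.$$

For the converse, (3) gives $\gamma_i^\Lambda(e_0+e_j)\ge(1+a)\gamma_i^\Lambda(e_0)$ for distinct $i,j\ge1$. So if the model is within $d$ of a balanced one, then $\gamma+d\ge(1+a)(\gamma-d)$. That is,

$$d\ge a\gamma/(2+a).\tag{11}$$

By Theorem 2, we may take $\gamma_n^+=(2+a)\delta_n/a$.

(c) Completing the square shows that $w^TKw$ is positive definite when $n\gamma^2/(\alpha_0+\gamma)<4\alpha_0$. This holds if $\gamma\le2\alpha_0/\sqrt n$. As in Lemma 1, there is then a $w^*\in U_0$ such that $Kw^*$ makes the same predictions as a standard equilibrium.

The expected value $z$ of $K^{-1}V-w^*$ lies in $U_0$ and satisfies $\Delta z=-\beta\Sigma Kz$, where $\Sigma=\sum_xP(x)xx^T$. Taking the inverse of $\Sigma$ on $U_0$, one trial changes $z^T\Sigma^{-1}z$ by $-2\beta z^TKz$, plus $\beta^2$ times a fixed quadratic form. Thus $z\to0$ for small $\beta$.

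Conversely, show all patterns with exactly $k=\lceil\sqrt n\rceil$ non-context cues equally often, always with the outcome. By symmetry they have a common expected error, which each trial multiplies by

$$1-\beta\bigl(\alpha_0+\alpha_0k^2/n-\gamma k(1-k/n)\bigr).$$

This exceeds 1 when $\gamma\ge c\,\alpha_0/\sqrt n$ and $n$ is large. □

By (11), the stable model with $\gamma=\gamma_n^-$ is at distance at least $n^{-(1/2+o(1))n}$ from every balanced model. So the exponent in Theorem 2 is sharp.

Part (a) also corrects Eq. (35) of Danks (2003). The constant term that follows from his Eq. (34) is $\alpha_iP(O\,\&\,C_i)-q_i\gamma_iP(O\,\&\sim\!C_i)$. With that term, absent-cue saliences that do not depend on the pattern produce no new equilibria.

## 8. Conclusion

Suppose that the right answer is a perfect equilibrium, reached in the long run. Then the answer to Danks's question about the augmented models is no. The standard model reaches such an equilibrium under every schedule. The Van Hamme–Wasserman model has the same equilibria, and chunking can drive it away from them. Its short-run account of revaluation can nevertheless be kept, by letting the salience of an absence grow with the total salience of the cues shown, as in (3). Under the assumptions of Theorem 2, that is essentially the only repair within this class of models.

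Several questions remain:

1. Theorem 2 is asymptotic, and its proof requires many cues. What is the exact region of stability for the small numbers of cues used in most experiments?
2. Dickinson and Burke (1996) proposed that an absence is salient only when earlier trials make the cue expected. Such models are not of the form (1). Which of them are stable?
3. Eq. (3) implies that the fraction of a cue's strength removed by backward blocking is at most that cue's share of the total salience of the absent cues. Does human revaluation obey this bound?

## Appendix

This appendix proves Lemma 4. Moving a vector with little loss through many nearby projections is a standard device (see, e.g., Kopecká & Müller, 2014). The scale $n^{n/2}$ is familiar from ill-conditioned binary matrices (Håstad, 1994; Alon & Vũ, 1997). Here we need an entire closed chain of directions at that resolution.

Assume that (i) and (ii) fail. Choose one non-context cue and never present it. The strengths of the other cues, which I call *retained*, evolve autonomously. The restricted model is tame, and its matrix $K'$ is the corresponding principal submatrix of $K$. Any given pair of cues can be retained, so it suffices to prove the lemma for $K'$. Below, vectors, patterns, and $\mathcal T$ refer to the retained cues. Every such pattern satisfies (8), including the pattern $\mathbf1'$ of all retained cues.

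Define $G(v,V)=v^TK'^{-1}V$. Solving (7) gives

$$G(v,V)=\sum_{i\ge1}v_i\,\xi_i(V)+\Bigl(\sum_{i\ge0}v_i\Bigr)\varphi(V),\tag{A.1}$$

where

$$\xi_i(V)=\frac{V_i-\alpha_iV_0/\alpha_0}{\kappa_i},\qquad\varphi(V)=\frac{V_0/\alpha_0-\sum_{i\ge1}\ell_i\xi_i(V)}{\ell(\mathbf1')}.$$

Apply (8) to the pattern of cues with $\ell_i>0$, and to the pattern of cues with $\ell_i<0$. This gives $\sum_i|\ell_i|=O(1)$. Hence the entries of $G$ are $O(n)$, and

$$\sum_{k\ge1}|\varphi(e_k)|=O(n).\tag{A.2}$$

Call a nonzero vector $v$ *determined* if the patterns $x$ with $x\cdot v=0$ span the hyperplane $v^\perp$.

**Lemma A.1.** *If $v$ is determined and $G(v,v)\ne0$, then $\mathcal T$ contains the projection $\Pi_vV=v\,G(v,V)/G(v,v)$.*

**Proof.** Average the matrices $(I+T_x)/2$ over the patterns orthogonal to $v$. The result is $M=I-K'\Sigma$, where $\Sigma$ is positive semidefinite with range $v^\perp$. By Lemma 3, the eigenvalues of $M$ lie in the disc $|z-\frac12|\le\frac12$. So those other than 1 have modulus less than 1.

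The kernel of $I-M$ is the line through $v$, and its range is $\{V:G(v,V)=0\}$. These subspaces are complementary, so $M^k\to\Pi_v$. □

Let $B=\lfloor\log n\rfloor$, and let $q$ be the largest prime with $(B+4)q^2\le n$. Put

$$J=2\lfloor q/(2B)\rfloor,\qquad m=J^B,\qquad R=q^2-1,\qquad h=m^R,\qquad L=mh.$$

The prime number theorem gives $Bq^2=(1-o(1))n$ and $J=n^{1/2-o(1)}$. Hence

$$h=n^{(1/2-o(1))n},\tag{A.3}$$

and $m$ grows faster than every power of $n$. Let $(s_\nu,s'_\nu)$, for $0\le\nu\le4h$, go once counterclockw through the integer points on the boundary of the square $[0,h]^2$.

**Lemma A.2.** *Let $i,j,k,l$ be distinct retained non-context cues. Let $f$ be $e_i$ or $e_0-e_i$, and let $f'=e_j$ and $p=e_k-e_l$. There is a vector $t$ with*

$$t_0=t_k=t_l=0,\qquad\sum_ct_c=0,\qquad L/2\le\|t\|_\infty\le L,$$

*and there are vectors $Y_\nu$ with*

$$Y_{4h}=Y_0,\qquad\|Y_\nu\|_\infty\le h/m,\qquad\|Y_{\nu+1}-Y_\nu\|_\infty\le1,$$

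*such that for each $u\in\{t-Lp,\ t,\ t+Lp\}$, every vector*

$$v_\nu=u+s_\nu f+s'_\nu f'+Y_\nu$$

*is determined.*

**Proof.** Fix $u$ and $\nu$. I will assign values to the cues, and list sets of cues whose values sum to zero. The resulting equations will determine all values from one of them. The auxiliary cues are chosen outside $\{0,i,j,k,l\}$.

*Step 1: Multiplication.* Take $B$ copies of the plane $\mathbb F_q^2$, numbered $0,\dots,B-1$, and number the points of each from $0$ to $R$. Use one cue for each point. Give point $r$ of plane $b$ the value $J^bm^r$. Also use one cue for each line with slope in $\{0,\dots,J-1\}$, and give it minus the sum of the values on that line. List each line cue together with its points as a zero-sum set.

For $0\le d\le J$, choose $d$ of these lines through a point $c$. They meet only at $c$. Consider the set consisting of their line cues and all their points other than $c$. The listed equations imply that its sum is $-d$ times the value of $c$. (These are disjoint recovery sets, as used in coding theory; see Fazeli, Vardy, & Yaakobi, 2015.)

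The point values are the successive powers $1,J,\dots,L/J$, and consecutive powers lie in different planes. Thus each point after the first forms a zero-sum set with the set just described for its predecessor, taking $d=J$. List these sets too. All point and line values are now determined by the first point.

The point and line values sum to $(1-J)(1+J+\dots+L/J)=1-L$. Add a cue of value $L-1$, and list it with all of the point and line cues. This defines $t$.

*Step 2: Offsets.* Every integer $0\le d\le m$ can be written as $\sum_{b<B}d_bJ^b$ with $0\le d_b\le J$. Take $d_b$ lines through point $r$ in plane $b$, for each $b$. The planes are disjoint, so we obtain a set $Z(d,r)$ of point and line cues with sum $-dm^r$.

*Step 3: Motion.* On each side of the square, one coordinate rests at $0$ or $h$. The other takes an integer value $z\in[0,h]$. Define

$$y_r(z)=\operatorname{dist}(z,2m^r\mathbb Z)\qquad(0\le r\le R).$$

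Then $y_R=z$ and $y_0\in\{0,1\}$. For each $r<R$, use two new cues with values $y_r$ and $-y_r$. These values form $Y_\nu$. They have modulus at most $h/m$, and they change by at most 1 in a step. Since $m$ is even, they vanish at the corners, so the definitions on adjacent sides agree.

The coordinate $s'_\nu$ is the value of cue $j$. The coordinate $s_\nu$ is the value of cue $i$ if $f=e_i$, and of the context if $f=e_0-e_i$. Whichever of these cues carries $z$ serves as the cue for $y_R$.

List each pair of cues $\pm y_r$ with $r<R$, and list the cue for $y_0$ with $Z(y_0,0)$. Since $y_r=\operatorname{dist}(y_{r+1},2m^r\mathbb Z)$ and $0\le y_{r+1}\le m^{r+1}$, we have

$$y_{r+1}=dm^r\pm y_r$$

for some even $d\in[0,m]$. List the cues for $y_{r+1}$ and $\mp y_r$ together with $Z(d,r)$. These equations determine $y_0,\dots,y_R$ in turn.

*Step 4: The remaining cues.* List the cue carrying the resting coordinate with $Z(0,R)$ or $Z(1,R)$. List $\{k,l\}$, and list one of those two cues whose value is nonnegative with $Z(0,R)$ or $Z(m,R)$. Every unused cue has value zero and is listed alone.

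Finally, list the set $X=\{0\}$ if $f=e_i$, or $X=\{0,i\}$ if $f=e_0-e_i$. Every listed set that lacks the context is disjoint from $X$, so we may add $X$ to it. All listed sets are now patterns, and the solutions of their equations are exactly the multiples of $v_\nu$.

Including the cue that is never presented, the number of non-context cues required is

$$B(q^2+Jq)+1+2R+5\le(B+3)q^2+4\le n.\qquad\square$$

**Proof of Lemma 4.** Let $Q$ and $W$ be the symmetric and antisymmetric parts of $G$. Let $\omega$ be the largest modulus of an entry of $W$. I write $O^*(\cdot)$ for a bound that holds up to a factor polynomial in $n$, depending only on $a$.

Take the vectors of Lemma A.2, and put $E=Q(u,u)$. We have $u_0=0$, and the coordinates of $u$ sum to zero. So (A.1) and (8) give

$$E=\sum_{c\ge1}u_c^2/\kappa_c\ge L^2/16,\qquad E=O^*(L^2).$$

Write $\Delta_\nu=v_{\nu+1}-v_\nu$ and $c_\nu=(v_\nu+v_{\nu+1})/2=u+z_\nu$. Then $\|\Delta_\nu\|_\infty=O(1)$ and $\|z_\nu\|_\infty=O(h)$. Both $Q(c_\nu,c_\nu)$ and $Q(v_\nu,v_\nu)$ equal $E(1+O^*(1/m))$, so they are positive.

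By Lemma A.1, we may compose the projections $\Pi_{v_\nu}$ around the loop in either direction and remain in $\mathcal T$. The two products have $v_0$ as an eigenvector, with eigenvalues

$$\lambda_\pm=\prod_{\nu=0}^{4h-1}\frac{Q(v_\nu,v_{\nu+1})\pm W(v_\nu,v_{\nu+1})}{\sqrt{Q(v_\nu,v_\nu)\,Q(v_{\nu+1},v_{\nu+1})}}.$$

Dropping subscripts, a numerator equals $Q(c,c)\pm W(c,\Delta)-Q(\Delta,\Delta)/4$. The square of its denominator equals

$$\bigl(Q(c,c)+Q(\Delta,\Delta)/4\bigr)^2-Q(c,\Delta)^2.$$

Each factor is therefore positive, with logarithm $\pm W(c,\Delta)/Q(c,c)+O^*(L^{-2})$. Lemma 3 gives $\lambda_+\le1$ and $\lambda_-\le1$. Hence

$$\Gamma:=\sum_\nu\frac{W(c_\nu,\Delta_\nu)}{Q(c_\nu,c_\nu)}=O^*(h/L^2).\tag{A.4}$$

We now evaluate $\Gamma$ in a second way. Expanding about $u$,

$$\frac1{Q(c,c)}=\frac1E-\frac{2Q(u,z)}{E^2}+O^*(h^2/L^4).$$

Define the bilinear form

$$\Theta(z,\Delta)=W(z,\Delta)-2Q(u,z)W(u,\Delta)/E,$$

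whose entries are $O^*(\omega)$. Since $\sum_\nu\Delta_\nu=0$,

$$\Gamma=\frac1E\sum_\nu\Theta(z_\nu,\Delta_\nu)+O^*(\omega h^3/L^3).$$

The terms of this sum with $Y$ in the first argument contribute $O^*(\omega h^2/m)$. Summation by parts around the closed loop gives the same bound for the terms with an increment of $Y$ in the second argument. The remaining terms come from the square, and they sum to $h^2(\Theta(f,f')-\Theta(f',f))$. Therefore

$$\Gamma=\frac{2h^2}{E^2}\,\Phi(u)+O^*\Bigl(\frac{\omega h^2}{mL^2}\Bigr),\tag{A.5}$$

where $\Phi$ is the quadratic form

$$\Phi(u)=Q(u,u)W(f,f')-Q(u,f)W(u,f')+Q(u,f')W(u,f).$$

Comparing (A.4) with (A.5) gives $\Phi(u)=O^*\bigl(L^2(1/h+\omega/m)\bigr)$ for each of the three choices of $u$. Since $\Phi(t+Lp)+\Phi(t-Lp)-2\Phi(t)=2L^2\Phi(p)$, we conclude that

$$\Phi(p)=O^*(1/h+\omega/m).\tag{A.6}$$

It remains to choose the cues. Because $W(e_0,e_j)=W(e_0-e_i,e_j)+W(e_i,e_j)$, we can choose $f$ and $f'$ with $|W(f,f')|\ge\omega/2$.

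By (A.2), at least half of the other retained cues $k$ have $(\alpha_k/\kappa_k,\ \varphi(e_k))$ in a fixed bounded rectangle. Two of these points, say those of $k$ and $l$, are within $O(n^{-1/2})$ of each other. For $b\in\{f,f'\}$, Eq. (A.1) gives

$$G(p,b)=-\frac{b_0}{\alpha_0}\Bigl(\frac{\alpha_k}{\kappa_k}-\frac{\alpha_l}{\kappa_l}\Bigr),\qquad G(b,p)=\Bigl(\sum_cb_c\Bigr)\varphi(p).$$

So $Q(p,b)=O(n^{-1/2})$, while $|W(p,b)|\le4\omega$. Also, $Q(p,p)=1/\kappa_k+1/\kappa_l\ge1/2$. It follows that

$$|\Phi(p)|\ge\bigl(\tfrac14-o(1)\bigr)\omega.$$

Since $m$ exceeds every fixed power of $n$, (A.6) now yields $\omega=O^*(1/h)$.

Finally, $K'-K'^T=-2K'WK'^T$, and the entries of $K'$ are $O(1)$. Every entry of $K'-K'^T$ is therefore $O^*(1/h)$. By (A.3), this proves the lemma. □
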